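# ENTROPY CONSTRAINED PROGRAMS AND THE SIMULATION OF ONE NOISY CHANNEL BY ANOTHER WITH FEEDBACK, NEAR CAPACITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the simulation of $rn$ uses of a finite memoryless channel $V$ by $n$ uses of another, $W$, with noiseless feedback and shared randomness. Both capacities are positive, and the error is the worst-case total variation distance. The error exponent is bounded above by an entropy constrained program and below by a truncated Lagrangian dual of that program. If some dispersion-to-capacity ratio of $V$ is not a ratio of $W$, the bounds coincide on an interval of rates ending at the ratio of the capacities. There the reliability function is the height of the lowest crossing of the exponent curves of the two channels.

For every pair we also find the limiting error in the second-order regime, at all continuity points of the limit function. If $W$ has only one dispersion, one acknowledgement is all the feedback needed to attain it. A special case is the second-order coding rate with feedback of every channel whose least dispersion is positive.

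**Key Words:** Duality; Relative Entropy; Channel Simulation; Feedback; Reliability Function; Dispersion.

## 1. INTRODUCTION

Many exponents of information theory are values of programs with entropy functionals in both the objective and the constraints. Let $P$ be a finite channel with capacity $C_P$. For an input law $p$ and a test channel $Q$, write $I(p,Q)$ for the mutual information and $D(Q\|P|p)$ for the average relative entropy. Put

$$E_0(\delta,p)=-\log\sum_y\Big(\sum_x p(x)P(y|x)^{1/(1+\delta)}\Big)^{1+\delta}.$$

Let $F_P(\delta)$ be its maximum over $p$ when $\delta\ge0$, and its minimum when $-1<\delta<0$. Ben-Tal, Teboulle and Charnes (Ref. 1) treated the two forms of the sphere-packing exponent, due to Blahut (Ref. 2) and Gallager (Ref. 3), as a dual pair:

$$E_{sp}(b)=\max_p\min_Q\{D(Q\|P|p): I(p,Q)\le b\}=\sup_{\delta\ge0}\{F_P(\delta)-\delta b\}.$$

At high rates this number measures how reliably a noisy channel can imitate a noiseless one. If the channel to be imitated is also noisy, there are two such programs. We determine how they combine near capacity when feedback is available.

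Let $W:\mathcal X\to\mathcal Y$ and $V:\mathcal U\to\mathcal Z$ be finite channels. **Both capacities are assumed positive throughout.** The sender holds $u\in\mathcal U^m$ and shares with the receiver a random variable $S$, which includes all local randomness. She transmits $X_t=f_t(u,S,Y_1,\dots,Y_{t-1})$ over $W$ for $t=1,\dots,n$. The receiver then outputs a word of $\mathcal Z^m$ computed from $S$ and $Y^n$. There is no other link. Let $\varepsilon(n,m)$ be the infimum, over protocols, of

$$\max_u\ d_{TV}\big(\text{law of the output given }u,\ V^m(\cdot|u)\big).$$

The coding theorem and the reverse Shannon theorem (Bennett et al. (Ref. 4)) show that the limiting rate $m/n$ is $r_0=C_W/C_V$. Exact simulation was studied by Cubitt et al. (Ref. 5) and Haddadpour et al. (Ref. 6). The error exponent for noiseless $W$ was found by Li, Li and Yu (Ref. 7) and Oufkir et al. (Ref. 8). For two noisy channels without feedback, Oufkir, Yao and Berta (Ref. 9) found the strong converse exponent above $r_0$. Oufkir and Berta (Ref. 10) treat the second-order term with non-signalling assistance. We know of no earlier determination of the error exponent or the second-order term for two noisy channels with feedback.

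To state the results, define for $c\ge0$

$$R_P(-c)=\sup_p\min_Q\{I(p,Q): D(Q\|P|p)\le c\},\tag{1}$$

$$R_P(c)=\max_{p,Q}\{I(p,Q)+c-D(Q\|P|p): D(Q\|P|p)\le c\}.\tag{2}$$

The graph of $|c|$ against $R_P(c)$ is the *exponent curve* of $P$. It consists of the sphere-packing exponent to the left of capacity and the correct-decoding exponent to the right. Our primal problem is the *crossing program*

$$\text{(P)}\qquad e(r)=\inf\{|c| : c\in\mathbb R,\ \ rR_V(c/r)>R_W(c)\}.$$

Let $q$ be the capacity-achieving output law of $P$, and let $v(x)$ be the variance of $\log(P(Y|x)/q(Y))$ under $P(\cdot|x)$. The *dispersions* of $P$ are the numbers $\sum_xp(x)v(x)$ with $p$ capacity-achieving. They fill an interval $[v_P^-,v_P^+]$. Consider the condition

$$\text{(H)}\qquad [v_V^-/C_V,\ v_V^+/C_V]\ \not\subset\ [v_W^-/C_W,\ v_W^+/C_W].$$

When each channel has one dispersion, (H) says that $v_V/C_V\ne v_W/C_W$. The main result, Theorem 3.3, is that under (H) there is $r_1<r_0$ with

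$$\lim_{n\to\infty}-\frac1n\log\varepsilon(n,\lceil rn\rceil)=e(r)\qquad(r_1<r<r_0).$$

For single dispersions this gives, as $r\uparrow r_0$,

$$e(r)\sim\frac{(C_W-rC_V)^2}{2(\sqrt{v_W}-\sqrt{r_0v_V})^2}.$$

Independent fluctuations of the two channels would put the sum of the variances in the denominator. Feedback makes the standard deviations subtract. Such a cancellation is known in the conversion of probability distributions and quantum states (Refs. 11, 12).

Duality has an operational role here. Program (P) is a converse, a truncated Lagrangian dual of (P) is attained by a protocol, and the theorem follows because the duality gap vanishes near $r_0$. At lower rates, or when (H) fails, we obtain bounds that need not agree.

Section 2 develops the duality theory and Section 3 applies it. Section 4 treats a fixed error level without assuming (H). It shows in particular that the second-order coding rate achieved by Wagner, Shende and Altuğ (Ref. 13) is optimal whenever $v_W^->0$. Their converse does not match that rate in general.

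## 2. DUALITY THEORY FOR THE CROSSING PROGRAM

Logarithms are natural and lengths of strings are measured in nats. Test channels $Q$ always vanish where $P$ does, so that $I$ and $D$ are uniformly continuous in $(p,Q)$.

We use the following known identities (Refs. 2, 14–17). For $\delta\ge0$, $0<t<1$, $\alpha=1/(1-t)$ and $b\ge0$,

$$F_P(\delta)=\max_p\min_Q\{D+\delta I\},\tag{3}$$

$$F_P(-t)=\min_{p,Q}\{D-tI\}=-(1-t)\min_q\max_x\log\sum_yP(y|x)^\alpha q(y)^{1-\alpha},\tag{4}$$

$$\min_{p,Q}\{D+(b-I)^+\}=\sup_{0<t<1}\{tb+F_P(-t)\}.\tag{5}$$

Moreover, $F_P$ is continuous and nondecreasing, and $F_P(\delta)/\delta$ is nonincreasing with limit $C_P$ at $0$.

**Lemma 2.1** For $c\ge0$,

$$R_P(-c)=\sup_{\delta>0}\frac{F_P(\delta)-c}{\delta},\qquad R_P(c)=\inf_{0<t<1}\frac{c-F_P(-t)}{t}.\tag{6}$$

The function $R_P$ is uniformly continuous on $\mathbb R$, and $h_P(j,x):=jR_P(x/j)$ is nondecreasing in both $j>0$ and $x\in\mathbb R$. As $c\downarrow0$,

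$$R_P(\pm c)=C_P\pm\sqrt{2v_P^\pm c}+o(\sqrt c).\tag{7}$$

*Proof:* For $c=0$ all the expressions in (6) equal $C_P$. For $c>0$ the inner program in (1) is convex, and $Q=P$ is a Slater point. Lagrangian duality with multiplier $1/\delta$, together with (3), gives the first formula. By (2), $R_P(c)\ge b$ if and only if the left side of (5) is at most $c$. This gives the second.

The monotonicity of $h_P$ is read off from (6). Also by (6), $R_P$ is convex on $(-\infty,0]$, concave on $[0,\infty)$ and continuous at $0$. On each half-line its increments are largest next to $0$, so it is uniformly continuous.

The expansion is standard. Uniformly in $p$,

$$E_0(\delta,p)=\delta I(p,P)-\tfrac12\delta^2\operatorname{Var}\log\frac{P(Y|X)}{(pP)(Y)}+O(|\delta|^3).$$

The variance is continuous in $p$ and equals $\sum p(x)v(x)$ when $p$ achieves capacity. Hence

$$F_P(\delta)/\delta=C_P-\tfrac12v_P^-\delta+o(\delta),\qquad -F_P(-t)/t=C_P+\tfrac12v_P^+t+o(t)$$

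as $\delta,t\downarrow0$. Substituting in (6) and using the monotonicity of $F_P(\delta)/\delta$ gives (7). □

The constraint of (P) can be solved for the rate. With $\sup\emptyset=0$, put

$$\rho(c)=\sup\{r>0: rR_V(c/r)\le R_W(c)\},\qquad G(\lambda)=\inf_{c\in\mathbb R}\{|c|+\lambda\rho(c)\}.$$

If $\rho(c)<r$, then $c$ is feasible for (P). Conversely, Lemma 2.1 gives

$$h_V(N,x)>h_W(\tau,x)\quad\Longrightarrow\quad N\ge\tau\rho(x/\tau).\tag{8}$$

Thus $G(\lambda)-\lambda r$ is the Lagrangian dual objective of (P).

Since (P) is not a convex program, we need a regularity property. It follows from Wilkie's theorem that the real exponential field is o-minimal (Refs. 18, 19).

(O) *Let a real function on $(0,a)$ be defined from real constants by finitely many arithmetic operations, exponentials, logarithms, inequalities and quantifiers over real variables. Then on some interval $(0,a')$ it is twice continuously differentiable, and either convex or concave.*

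Suprema and infima over finite dimensional sets are allowed in such definitions. Hence (O) applies to $F_W$ and to $\min\{\rho(x),\rho(-x)\}$.

Let $\delta_W$ be the supremum of the $\delta$ such that $F_W$ is concave on $[0,\delta]$. Let $\theta_W$ be the largest $\theta\le F_W(1)$ such that, for $0\le c\le\theta$, the supremum for $R_W(-c)$ in (6) may be restricted to $\delta\le\delta_W$. If $F_W$ is concave on $[0,\infty)$, as it is for symmetric channels, then $\theta_W$ is the cutoff rate $F_W(1)$.

**Lemma 2.2** Both $\delta_W$ and $\theta_W$ are positive.

*Proof:* By (O), $F_W$ is concave or convex on some interval $[0,a']$. In the convex case it is linear there, because $F_W(\delta)\le C_W\delta$ and its slope at $0$ is $C_W$. Thus $\delta_W>0$.

Suppose $\delta_W<\infty$. If $F_W(\delta_W)=C_W\delta_W$, then for a maximizing $p$ the concave analytic function $E_0(\cdot,p)$ equals $C_W\delta$ identically. This would force $\delta_W=\infty$. So the terms of (6) with $\delta>\delta_W$ are at most $F_W(\delta_W)/\delta_W<C_W$, and they can be omitted for small $c$. □

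The dual problem is now defined as

$$\text{(D)}\qquad d(r)=\sup_{\lambda\ge0}\big\{\min(G(\lambda),\theta_W)-\lambda r\big\}.$$

Set

$$\beta_+=\frac{\sqrt{2r_0v_V^+}-\sqrt{2v_W^+}}{C_V},\qquad\beta_-=\frac{\sqrt{2v_W^-}-\sqrt{2r_0v_V^-}}{C_V},\qquad\beta=\max(\beta_+,\beta_-).$$

Condition (H) is equivalent to $\beta>0$.

**Theorem 2.1**

(a) $d(r)\le e(r)$ for all $r>0$.

(b) Under (H) there is $r_1<r_0$ such that $d(r)=e(r)$ for $r_1<r<r_0$. Moreover, $e(r)\sim(r_0-r)^2/\beta^2$ as $r\uparrow r_0$.

(c) If (H) fails, then $d(r)/(r_0-r)^2\to\infty$ as $r\uparrow r_0$.

*Proof:* (a) A feasible $c$ has $\rho(c)\le r$ by (8). Hence $G(\lambda)-\lambda r\le|c|$.

(b) Put $f(x)=\min\{\rho(x),\rho(-x)\}$ for $x\ge0$. By (7) and the monotonicity of $h_V$, we have $\rho(\pm x)=r_0-\beta_\pm\sqrt x+o(\sqrt x)$. Therefore

$$f(x)=r_0-\beta\sqrt x+o(\sqrt x).\tag{9}$$

When $\beta>0$, this rules out concavity near $0$. By (O), $f$ is convex and differentiable on some $(0,x_0]$, with $f'<0$ and $f'(0+)=-\infty$.

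For small $x>0$ take $r=f(x)$ and $\lambda=-1/f'(x)$. On $[0,x_0]$ the function $y+\lambda f(y)$ is minimized at $y=x$. The minimum $x+\lambda r$ tends to $0$ with $x$, so it is eventually below both $x_0$ and $\theta_W$. For $y>x_0$ the function is at least $x_0$. Hence $G(\lambda)=x+\lambda r\le\theta_W$ and $d(r)\ge x$.

On the other hand, $f(y)<r$ for $y$ slightly above $x$, so $e(r)\le x$. As $x$ varies, $r$ covers an interval $(r_1,r_0)$. The asymptotic formula follows from (9).

(c) Fix $\eta>0$. By (9), $f(x)\ge r_0-\eta\sqrt x$ for small $x$. So for small $\lambda$,

$$\lambda r_0-\eta^2\lambda^2/4\le G(\lambda)\le\lambda r_0\le\theta_W.$$

The choice $\lambda=2(r_0-r)/\eta^2$ gives $d(r)\ge(r_0-r)^2/\eta^2$ for $r$ near $r_0$. □

## 3. APPLICATION TO THE RELIABILITY OF SIMULATION

In this section $m=\lceil rn\rceil$. We use the standard estimates for types (Ref. 14) and write $\hat I$ for the mutual information of a joint type. One such estimate is needed repeatedly. If $U$ is uniform on a type class in $\mathcal U^m$ and $z\in\mathcal Z^m$ is fixed, then

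$$\Pr\{m\hat I(U,z)\ge a\}\le(m+1)^{O(1)}e^{-a}.\tag{10}$$

We also use the sphere-packing bound with feedback, proved by Nakiboğlu (Ref. 20) with Augustin's method.

(SP) *Let feedback codes of length $n$ for $W$ have $M_n$ equiprobable messages and decoding lists of size at most $L_n$, with $\liminf n^{-1}\log(M_n/L_n)>b$. Then the message is missing from the list with probability at least $\exp(-nE_{sp}(b)-o(n))$.*

For $b\ge C_W$ this follows from Fano's inequality.

**Theorem 3.1** For every $r>0$, $\ \limsup -n^{-1}\log\varepsilon(n,m)\le e(r)$.

*Proof:* Let $c$ be feasible for (P). We take $U$ uniform on a type class. We then exhibit an event whose probabilities under the protocol and under $V^m$ differ by at least $e^{-n|c|-o(n)}$.

*Case $c\le0$.* Choose $b$ with $R_W(c)<b<rR_V(c/r)$. By (6) there is $\delta>0$ with $rF_V(\delta)-\delta b>|c|$. Let the type of $U$ approach a maximizer in (3) for $V$ and this $\delta$. Let $\mathcal A$ be the event that input and output have $m\hat I\le nb$. By (3), its probability under $V^m$ is at most

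$$\exp\{-n(rF_V(\delta)-\delta b)+o(n)\}.$$

For each value of $S$, the protocol is a feedback code for the message $U$. An output $z$ defines the list of words $u$ with $m\hat I(u,z)>nb$. By (10), this list is a fraction at most $e^{-nb+o(n)}$ of the messages. By (6), $E_{sp}(b')\le|c|$ for $R_W(c)<b'<b$. Thus (SP) shows that the protocol gives $\mathcal A$ probability at least $e^{-n|c|-o(n)}$. This is exponentially larger than its probability under $V^m$.

*Case $c>0$.* Put $b=rR_V(c/r)>R_W(c)$. By (6) there is $t\in(0,1)$ with $tb+F_W(-t)>c$. Let $(p,Q)$ attain $R_V(c/r)$ in (2), with values $I$ and $D$. Then $rD\le c$ and $rI=b-(c-rD)$.

Let $\mathcal A$ be the event that input and output have a prescribed joint type tending to $(p,Q)$. Under $V^m$ its probability is $e^{-nrD+o(n)}$.

Now run the protocol with $W$ replaced by the channel whose rows all equal the minimizing $q$ in (4). The output is then independent of $U$, so $\mathcal A$ has probability at most $e^{-nrI+o(n)}$ by (10). Apply Hölder's inequality with exponents $1/(1-t)$ and $1/t$, and use (4) once for each channel use. Under the actual protocol this gives

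$$\Pr(\mathcal A)\le\exp\{-n(trI+F_W(-t))+o(n)\}.$$

Since $trI+F_W(-t)>c-t(c-rD)\ge rD$, the two probabilities differ by $e^{-nrD+o(n)}$. □

We turn to the protocol. It starts from a familiar form of the reverse Shannon theorem (cf. Refs. 4, 5).

**Lemma 3.1** Given $u\in\mathcal U^j$ and a joint type compatible with $u$, shared randomness and a prefix-free description suffice to make the receiver output a word uniformly distributed among those having that joint type with $u$. The length of the description depends only on the joint type and is at most $j\hat I+O(\log j)$.

*Proof:* By the type covering lemma there is a set of $e^{j\hat I+O(\log j)}$ words containing a partner, with the given joint type, for every input of the given type. Let $\pi$ be a shared uniform permutation of the positions. The sender names the joint type and a partner $z$ of $\pi u$, and the receiver outputs $\pi^{-1}z$. The law of this word is invariant under the permutations fixing $u$, so it is uniform. □

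The protocol works in rounds, each carrying about $L$ nats of such descriptions. After a slow round the sender draws a stretch of output that is cheap to describe. After a fast round she draws an expensive one. The link between the two is a variable $\xi$ with density $\frac12e^{-|x|}$, which we call a *Laplace variable*.

Fix $\lambda\ge0$ with $\theta:=\min(G(\lambda),\theta_W)>0$, and fix $0<\eta<1$. Put $\delta_0=\min(\delta_W,\theta/\eta)$ and

$$\tilde R(-a)=\sup_{0<\delta\le\delta_0}\frac{F_W(\delta)-a}{\delta}\qquad(a\ge0).$$

The definition of $\theta_W$ and the monotonicity of $F_W(\delta)/\delta$ give

$$\tilde R(-a)\ge R_W(-a)-\eta\qquad(0\le a\le\theta).\tag{11}$$

Like $R_W$, the function $\tilde R$ is uniformly continuous. Choose $0<\kappa\le\min(\eta,\theta)$ so that $R_V$, $R_W$ and $\tilde R$ vary by at most $\eta$ on intervals of length $5\kappa$.

Words are cut into *cells* of length $\ell$. We choose $\ell$ large, then $L$ large, both independent of $n$. In the next two lemmas $i$ and $j$ are multiples of $\ell$. By Lemma 3.1, a cell has a description of length at most $\ell(\hat I+\eta/2)\le A\ell$, where $A=\log|\mathcal Z|+1$.

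**Lemma 3.2** Let $u$ consist of whole cells, and let their joint types have the law induced by $V$. Let $\Lambda_j$ be the total description length of the first $j$ letters. Let $N$ be the first $j$ with $\Lambda_j>L+2\eta j$, or $\infty$ if there is none. The types can be coupled with a Laplace variable $\xi$ so that

$$h_V(N,\xi)\ge L\quad\text{whenever }N<\infty.$$

*Proof:* Put $x_j=\inf\{x:h_V(j,x)\ge L\}$ and $c_j=x_j/j$. Both are nonincreasing in $j$. It suffices to prove

$$\Pr\{N\le j\}\le\Pr\{\xi\ge x_j\}.\tag{12}$$

Indeed, we can then realize $N$ as a nonincreasing function of $\xi$ and draw the types conditionally on $N$. We may assume that $x_j$ is finite, so that $R_V(c_i)=L/i$ for $i\le j$.

Suppose $c_j\ge-\kappa$. By (4) and a count of types, each cell satisfies

$$\mathbb E\,e^{t\ell\hat I}\le e^{\ell(\kappa-F_V(-t))}\qquad(0<t<1).$$

Chernoff's bound and (6) give, for $c>0$,

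$$\Pr\{\Lambda_i>i(R_V(c)+\eta)\}\le e^{-i(c-\kappa)}.$$

For $i\le j$ take $c=\max(c_i,0)+2\kappa$. Then $R_V(c)\le L/i+\eta$, so

$$\Pr\{\Lambda_i>L+2\eta i\}\le e^{-\max(x_j,0)}e^{-i\kappa}.$$

Only $i>L/A$ can contribute. For large $L$ the sum is at most $\frac12e^{-\max(x_j,0)}$, which gives (12).

Suppose $c_j<-\kappa$. By (1), for the input type of any cell there is a test channel with $D\le|c_j|-\kappa$ and $I\le L/j+\eta$. Round it to a conditional type. For large $\ell$, this type has probability at least $e^{-\ell|c_j|}$ and description length at most $\ell(L/j+2\eta)$. If all cells up to $j$ have these types, then $N>j$. Thus $\Pr\{N>j\}\ge e^{-|x_j|}$, and (12) follows. □

For the moment we allow a noiseless *side link* from sender to receiver. The next result combines list reduction by feedback, as in Ahlswede (Ref. 21), with Blackwell's approachability strategy (Ref. 22).

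**Lemma 3.3** There is a feedback procedure that conveys any one of at most $e^L$ messages without error, using $W$ a random number $\tau\le L/\eta+\ell$ of times and sending at most $9\eta\tau$ nats on the side link. The law of $\tau$ does not depend on the message. It can be coupled with a Laplace variable $\xi$ so that

$$h_W(\tau,\xi)<L\quad\text{whenever }|\xi|\le\theta\tau.$$

*Proof:* The undelivered part of the message is an index in a set whose size $M$ both parties know.

*Reduction.* Given an input type class $\mathcal T\subset\mathcal X^\ell$, the sender writes the index as a pair $(a,x)$, with $x\in\mathcal T$ and $a$ one of $\lceil M/|\mathcal T|\rceil$ values. She transmits $x$, learns the output $y$, and sends their joint type on the side link. The new index consists of $a$ and the rank of $x$ among the words having that joint type with $y$. Its range has size at most

$$\max\{|\mathcal X|^\ell,\ 2(\ell+1)^{|\mathcal X|}Me^{-\ell\hat I}\}.\tag{13}$$

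The law of the joint type does not depend on the index.

*First phase.* The parties choose $c'$ uniformly among the multiples of $\kappa$ in $(0,\theta]$. Let $(p,Q)$ attain $R_W(c')$ in (2), with relative entropy $D$, and round it to a joint type. In each cell they make a reduction with the rounded input type. They also draw a shared uniform residue modulo $g=\lceil e^{\ell(c'-D)}\rceil$.

The cell *succeeds* if the rounded joint type occurs and the new index has the drawn residue. One side bit reports this. On success the index is replaced by its quotient by $g$, and the cell earns *credit* $\ell(R_W(c')-\eta)$. Success has probability at least $e^{-\ell(c'+\kappa)}$, and this probability does not depend on the index. At the first failure the old index is kept, the credit is $0$, and the second phase begins.

*Second phase.* Each cell is a reduction. It earns credit $\ell(\hat I-\eta)$ and has *payoff* $(\hat I,\hat D+\kappa)$, where $\hat D$ is the average relative entropy of its joint type from $W$. Consider the closed convex set

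$$\mathcal S=\{(b,d): d+\delta b\ge F_W(\delta)\text{ for }0\le\delta\le\delta_0\}.$$

Let $\bar z_k$ be the average of the first $k$ payoffs and $\pi_k$ its projection on $\mathcal S$. If these differ, $\pi_k-\bar z_k$ is a positive multiple of $(\delta,1)$ for some $\delta\in[0,\delta_0]$. Since $F_W$ is concave on this interval, the minimum of $d+\delta b$ over $\mathcal S$ is $F_W(\delta)$.

The next input type is a rounded maximizer in (3) for this $\delta$. If $\bar z_k\in\mathcal S$, it is arbitrary. For large $\ell$, every possible next payoff $z$ then satisfies $\langle z-\pi_k,\bar z_k-\pi_k\rangle\le0$. As payoffs are bounded,

$$(k+1)^2\operatorname{dist}(\bar z_{k+1},\mathcal S)^2\le k^2\operatorname{dist}(\bar z_k,\mathcal S)^2+O(1).$$

Hence the distance is $O(k^{-1/2})$ on every path. Assign to first-phase cells the payoff $(C_W,0)\in\mathcal S$. By convexity, the same estimate holds for the average over all cells.

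*The credit.* Let $B_j$ be the total credit after $j$ channel uses. We claim that for $j\ge j_0$, with $j_0$ independent of $L$, and for $|c|\le\theta$,

$$\Pr\{B_j<j(R_W(c)-6\eta)\}\le\Pr\{\xi\le j(c-\kappa)\}.\tag{14}$$

If $c\ge4\kappa$, take the grid point with $c-4\kappa<c'\le c-3\kappa$. For large $j$, with probability at least $e^{-j(c-\kappa)}$ this point is chosen and all cells up to $j$ succeed. Then $B_j\ge j(R_W(c)-2\eta)$, which proves (14).

If $c<4\kappa$, put $a=\max(-c,0)$. A sequence of second-phase joint types has probability at most $\exp(-\ell\sum\hat D)$, and there are at most $e^{\kappa j}$ such sequences. Hence, outside an event of probability

$$e^{-j(a+2\kappa)}\le\Pr\{\xi\le j(c-\kappa)\},$$

we have $\ell\sum\hat D\le j(a+3\kappa)$. The average payoff $(\bar b,\bar d)$ then has $\bar d\le a+4\kappa$, and for large $j$ it lies within $\kappa$ of $\mathcal S$. By (11),

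$$\bar b\ge\tilde R(-a-5\kappa)-\eta\ge R_W(c)-4\eta.$$

Finally $B_j\ge j(\bar b-\eta)-\ell C_W$, where the last term accounts for the failed cell. This proves (14).

*Stopping.* Let $\tau$ be the first $j$ with $B_j+7\eta j\ge L$. The credit of a cell lies between $-\eta\ell$ and a constant independent of $L$. So $\tau\le L/\eta+\ell$, and the least possible $\tau$ tends to infinity with $L$. By (13), at time $\tau$,

$$\log M\le\max\{L-B_\tau,\ \ell\log|\mathcal X|+\eta\tau\}\le7\eta\tau.$$

The remaining index is sent on the side link. With the types and success bits, the total is at most $9\eta\tau$.

Realize $\tau$ as a nonincreasing function of $\xi$, so that $\{\tau>j\}=\{\xi<y_j\}$ for some thresholds $y_j$. Suppose that for some value of $\xi$ we had $\tau=j+\ell$, $c=\xi/\tau\in[-\theta,\theta]$ and $\tau R_W(c)\ge L$. For large $L$ this implies $L\le j(R_W(c)+\eta)$. The stopping rule and (14) then give

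$$y_j\le j(c-\kappa)\le(j+\ell)c=\xi,$$

contradicting $\tau>j$. □

We can now show that the value of (D) is attained without the side link.

**Theorem 3.2** For every $r>0$, $\ \liminf -n^{-1}\log\varepsilon(n,m)\ge d(r)$.

*Proof:* Pad $u$ to a whole number of cells, and let $\xi_0$ be a Laplace variable. Round $k=1,2,\dots$ has three steps.

1. Given $\xi_{k-1}$, the sender draws the joint types of all remaining cells by the coupling of Lemma 3.2. She keeps those up to the stopping point $N_k$, or all of them if $N_k=\infty$, and discards the others.
2. She forms the descriptions of the kept cells. The first $\lfloor L/\log2\rfloor$ bits, padded if necessary, are sent by Lemma 3.3 in time $\tau_k$. The rest go on the side link.
3. She draws $\xi_k$ given $\tau_k$ by the coupling of Lemma 3.3.

The law of $\tau_k$ does not depend on the past or on the message. Hence $\xi_k$ is a Laplace variable independent of the earlier $\xi$'s, of the types already kept, and of the permutations used in Lemma 3.1. Each $N_k$ is a stopping time for the types drawn in its round. The kept types therefore have exactly the law induced by $V$, and the described word has law $V^m(\cdot|u)$.

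The number of rounds is $K\le K_0:=\lceil Am/L\rceil+O(1)$. For $k\le K-2$, round $k+1$ has $N_{k+1}<\infty$. So either $|\xi_k|>\theta\tau_k$, or

$$h_V(N_{k+1},\xi_k)\ge L>h_W(\tau_k,\xi_k).$$

In both cases, by (8) and $\theta\le G(\lambda)$,

$$\theta\tau_k\le|\xi_k|+\lambda N_{k+1}.$$

Extend the $\xi_k$ to an infinite independent sequence. The total time $T$ then satisfies $\theta T\le\lambda m+\sum_{k\le K_0}|\xi_k|+O(1)$. Since $\mathbb E\,e^{(1-\eta)|\xi|}=1/\eta$, for large $L$ we obtain

$$\mathbb E\,e^{(1-\eta)\theta T}\le\exp\{(1-\eta)\lambda m+\eta m+O(1)\}.\tag{15}$$

When $T\le n$, the side link carries a string of length at most

$$9\eta n+2\eta m+K_0(A\ell+1)\le\gamma n,\qquad\gamma=\eta(10+3r).$$

It remains to remove this link. Let $p$ attain $F_W(1)$. For each string $w$ of length at most $\gamma n$, the parties share an independent word $x^w$ with law $p^n$. The sender runs the rounds as before, but only records the side string $w^*$. From time $T+1$ to time $n$ she transmits the corresponding letters of $x^{w^*}$.

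The receiver considers every $w$ for which his part of the protocol, run on $Y^n$ and $w$, ends at some time $T_w\le n$. He gives it the score

$$\phi_w=\prod_{t>T_w}\frac{\sqrt{W(Y_t|x^w_t)}}{\sum_xp(x)\sqrt{W(Y_t|x)}},$$

with $0/0=0$. He outputs the word belonging to a string of highest score.

Given everything except the unused words $x^w$, each false score has mean at most $1$. There are at most $2e^{\gamma n}$ strings. On $\{T\le n\}$ we also have

$$\mathbb E[1/\phi_{w^*}\mid T]=e^{-F_W(1)(n-T)}.$$

Markov's inequality and $\theta\le F_W(1)$ now give

$$\varepsilon(n,m)\le\max_u\Big(\Pr\{T>n\}+2e^{\gamma n}\,\mathbb E\big[e^{-F_W(1)(n-T)};T\le n\big]\Big)\le2e^{\gamma n}\max_u\mathbb E\,e^{(1-\eta)\theta(T-n)}.$$

By (15) the exponent is at least $(1-\eta)(\theta-\lambda r)-\eta(10+4r)$. Let $\eta\to0$ and take the supremum over $\lambda$. □

Theorems 2.1, 3.1 and 3.2 together give the main result.

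**Theorem 3.3** Let $W$ and $V$ be finite channels of positive capacity satisfying (H). There is $r_1<C_W/C_V$ such that, with feedback and shared randomness,

$$\lim_{n\to\infty}-\frac1n\log\varepsilon(n,\lceil rn\rceil)=\inf\{|c|: rR_V(c/r)>R_W(c)\}$$

for all $r_1<r<C_W/C_V$. If (H) fails, the lower limit of the exponent, divided by $(r_0-r)^2$, tends to infinity as $r\uparrow r_0$. □

**Remark 3.1** For noiseless $V$ and $r$ near $r_0$, the formula gives $E_{sp}(rC_V)$. For noiseless $W$ it gives

$$\sup_{0<t<1}\frac{tC_W+rF_V(-t)}{1-t},$$

the exponent of Refs. 7 and 8. These two exponents thus come from the two branches of a single program.

**Remark 3.2** Some restriction on the rate is necessary. For a binary symmetric $W$ and a noiseless $V$, the reliability with feedback lies below the sphere-packing exponent near rate zero (Berlekamp (Ref. 23)).

## 4. SIMULATION WITH A FIXED ERROR

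We now drop (H) and let $m=m_n$ satisfy

$$(nC_W-m_nC_V)/\sqrt n\to s\in\mathbb R.\tag{16}$$

Let $\mathcal M$ be the set of variables $\int_0^1\sigma_t\,dB_t$, where $B$ is a Brownian motion in some filtration and $\sigma$ is progressively measurable with $\sqrt{v_W^-}\le\sigma_t\le\sqrt{v_W^+}$. Such controlled diffusions were used for feedback coding in Ref. 13. With $\zeta$ standard normal, define the nonincreasing function

$$\Psi(s)=\sup_{v_V^-\le v\le v_V^+}\ \inf_{M\in\mathcal M}\ \sup_{b\in\mathbb R}\big(\Pr\{\sqrt{r_0v}\,\zeta-s>b\}-\Pr\{M>b\}\big).$$

We first record how $\hat I$ behaves under $V^m$ for an input of type $p_n$. The difference between $m\hat I$ and $\sum_i\log(V(z_i|u_i)/(p_nV)(z_i))$ lies between $0$ and $m\hat D$, so it is $O(\log m)$ in probability. Thus $m\hat I-mI(p_n,V)$ is $O(\sqrt n)$ in probability. If $p_n$ tends to a capacity-achieving law with dispersion $v$, the central limit theorem gives

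$$(m\hat I-mI(p_n,V))/\sqrt n\Rightarrow\sqrt{r_0v}\,\zeta.\tag{17}$$

The converse rests on the following lemma.

**Lemma 4.1** There are laws $Q_n$ on $\mathcal Y^n$ with the following property. For any sequence of feedback strategies, put

$$\iota_n=\frac1{\sqrt n}\Big(\log\frac{\prod_tW(Y_t|X_t)}{Q_n(Y^n)}-nC_W\Big).$$

Every subsequence has a further subsequence along which, for some $M\in\mathcal M$,

$$\limsup\Pr\{\iota_n\ge b\}\le\Pr\{M\ge b\}\quad\text{for all real }b.$$

*Proof:* Delete unreachable outputs, so that the capacity-achieving output law $q$ is positive. Cut time into blocks of length $\ell=\lceil n^{3/4}\rceil$. Under $Q_n$ the blocks are independent. A full block has as its law the average of the product laws $(q')^{\ell}$ over all output types $q'$. Leftover letters have law $q$.

Interpolate linearly the processes

$$H_n(t)=\frac1{\sqrt n}\sum_{i\le nt}\Big(\log\frac{W(Y_i|X_i)}{q(Y_i)}-D(W(\cdot|X_i)\|q)\Big),\qquad A_n(t)=\frac1n\sum_{i\le nt}v(X_i).$$

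Let $\hat p_j$ and $\hat q_j$ be the input and output types of block $j$, and set

$$\Delta_j=C_W-\sum_x\hat p_j(x)D(W(\cdot|x)\|q)+D(\hat q_j\|q)\ge0.$$

Keeping only the term $q'=\hat q_j$ in each block gives

$$\iota_n\le H_n(1)-\frac{\ell}{\sqrt n}\sum_j\Delta_j+o(1).\tag{18}$$

By Azuma's inequality, $\max_j\|\hat q_j-\hat p_jW\|\to0$ in probability. So $\Delta_j=C_W-I(\hat p_j,W)+o(1)$ uniformly in $j$, in probability.

Fix $a>0$. Since $H_n(1)$ is tight, (18) shows that on $\{\iota_n>-a\}$, outside an event of vanishing probability, all the $\hat p_j$ approach the set of capacity-achieving laws. On that event $A_n$ therefore approaches the closed set of functions with slopes in $[v_W^-,v_W^+]$.

The martingales $H_n$ have increments $O(n^{-1/2})$, and the $A_n$ are uniformly Lipschitz. Fourth-moment bounds give tightness and uniform integrability. Along a subsequence,

$$(H_n,A_n,\iota_n)\Rightarrow(H,A,\iota),\qquad \iota\in[-\infty,\infty),$$

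where $H$ is a continuous martingale with quadratic variation $A$. We have $\iota\le H(1)$. On $\{\iota>-\infty\}$ we also have $A'\in[v_W^-,v_W^+]$ almost everywhere.

On an extension of the probability space, $H=\int\sqrt{A'}\,dB$ (Ref. 24). Let $\sigma_t^2$ be the point of $[v_W^-,v_W^+]$ nearest to $A'(t)$, and let $M=\int_0^1\sigma_t\,dB_t$. The martingale $H-\int\sigma\,dB$ has zero quadratic variation on $\{\iota>-\infty\}$, so $H(1)=M$ there. Thus $\iota\le M$ almost surely. □

For the direct part, the sender postpones the choice of the joint type until almost all of the description has been sent.

**Lemma 4.2** Let $m=\Theta(n)$ and fix the input type. A word with law $V^m(\cdot|u)$ can be described in two parts, up to an event of vanishing probability. The first part is formed before the joint type is drawn, and its length $L_1$ depends only on the input type. The second has length $L_2=O(n^{0.9})$, and

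$$L_1+L_2=m\hat I+o(\sqrt n).$$

The joint type may be drawn in any way that gives it the correct law and makes it independent of the shared permutations of Lemma 3.1.

*Proof:* Put $\mu=n^{-0.1}$. Let the letter $a$ occur $m_a$ times in $u$, and call it frequent if $m_a\ge n^{0.4}$. Put $N_1(a,z)=\lfloor(1-\mu)m_aV(z|a)\rfloor$ for frequent $a$, and $N_1(a,z)=0$ otherwise.

The first part uses Lemma 3.1 to describe a uniform word over $\mathcal Z\cup\{*\}$ with these joint counts and with $*$ elsewhere. There are $O(n^{0.9})$ stars.

Let $N(a,z)$ be the counts of the joint type drawn later. With probability tending to one,

$$|N(a,z)-m_aV(z|a)|\le\sqrt{m_a}\log n\quad\text{for all frequent }a,$$

and then $N\ge N_1$. The second part fills the stars uniformly with counts $N-N_1$. By permutation invariance, the result is uniform among the words with counts $N$.

Let $(U,Z,J)$ be the input letter, final output letter and star indicator at a uniformly chosen position. After padding, $L_1+L_2=mI(U;Z,J)+O(\log n)$. Moreover,

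$$0\le mI(U;Z,J)-m\hat I\le mI(J;U,Z).$$

Compare the conditional laws of $J$ with the Bernoulli law of mean $\mu$. The last quantity is at most

$$\sum_{a\text{ frequent}}\ \sum_{z:V(z|a)>0}\frac{((1-\mu)N(a,z)-N_1(a,z))^2}{\mu(1-\mu)N(a,z)}+|\mathcal U|\,n^{0.4}\log\frac1\mu=o(\sqrt n).\qquad\square$$

An *acknowledgement* is a signal that the receiver sends at a time of his choosing and that arrives before the next channel use.

**Theorem 4.1** Let $W$ and $V$ be finite channels of positive capacity, let (16) hold, and let $\Psi$ be continuous at $s$. Then

$$\varepsilon(n,m_n)\to\Psi(s).$$

The same limit is attained if the only feedback consists of at most $K_n$ acknowledgements, for any sequence $K_n\to\infty$. If $v_W^-=v_W^+$, one acknowledgement suffices.

*Proof: Converse.* Fix a dispersion $v$ of $V$. Let $U$ be uniform on a type class within $O(1/m)$ of a capacity-achieving law with that dispersion. Let $\mathcal A=\{m\hat I>nC_W+b\sqrt n\}$.

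If $Y^n$ had law $Q_n$, independently of $U$ and $S$, then (10) would give $\mathcal A$ probability at most $n^{O(1)}e^{-nC_W-b\sqrt n}$. By a change of measure, the actual protocol satisfies

$$\Pr(\mathcal A)\le\Pr\{\iota_n\ge b-\eta\}+o(1)\qquad(\eta>0).$$

Pass to a subsequence realizing the lower limit of the error. By (17) and Lemma 4.1, there is $M\in\mathcal M$ such that for every $b$,

$$\liminf\varepsilon(n,m_n)\ge\Pr\{\sqrt{r_0v}\,\zeta-s>b\}-\Pr\{M>b-2\eta\}.$$

Since $v$ was arbitrary, the lower limit is at least $\Psi(s+2\eta)$.

*Direct part.* The sender first announces the input type in $\lceil n^{1/4}\rceil$ channel uses, with vanishing error. It then suffices to treat an arbitrary sequence of types $p_n$. Passing to a subsequence, assume that $p_n\to p$ and

$$(nC_W-mI(p_n,V))/\sqrt n\to s'\in[s,\infty].$$

If $s'=\infty$, Lemma 3.1 followed by an ordinary channel code has vanishing error. Otherwise $p$ achieves capacity, with some dispersion $v$, and Lemma 4.2 gives $L_1=nC_W+O(n^{0.9})$.

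Fix $\eta>0$. Choose $M\in\mathcal M$ within $\eta$ of the infimum for this $v$ in the definition of $\Psi(s-3\eta)$. Approximate its integrand in $L^2$ by a step process. This gives

$$M_K=K^{-1/2}\sum_{k=1}^K\sigma_k\zeta_k,\qquad\Pr\{|M-M_K|>\eta\}\le\eta.$$

Here each $\sigma_k^2$ takes finitely many values in $[v_W^-,v_W^+]$. Each $\zeta_k$ is standard normal and independent of $(\sigma_1,\zeta_1,\dots,\zeta_{k-1},\sigma_k)$. If $v_W^-=v_W^+$, we take $K=1$.

Split the first part of the description into $K$ equal packets, and send each by a stop-feedback code (Ref. 25). Packet $k$ uses shared random codewords drawn from a capacity-achieving law with dispersion $\sigma_k^2$. The receiver acknowledges when the information density of some codeword exceeds $L_1/K+\log n$. By the maximal inequality for martingales, a false codeword ever does so with probability $O(1/n)$.

Let $\tau_k$ be the crossing time of the true codeword. Its law does not depend on the packet. By the central limit theorem for first passage times, $(L_1/K-C_W\tau_k)/\sqrt{n/K}$ is asymptotically normal with mean $0$ and variance $\sigma_k^2$.

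A randomized quantile transform turns $-\tau_k$ into an exactly standard normal $\zeta_k$ known to both parties. They then draw $\sigma_{k+1}$ from its prescribed conditional law. The time $n'$ left after the last packet satisfies

$$C_Wn'=nC_W-L_1+\sqrt n\,M_K+o(\sqrt n)\tag{19}$$

in probability.

The sender now draws the joint type. For real variables $X$ and $Y$ with given laws, the least value of $\Pr\{X>Y\}$ over couplings is $\sup_b(\Pr\{X>b\}-\Pr\{Y>b\})$ (Strassen (Ref. 26)). She uses such a coupling with

$$X=(m\hat I-nC_W)/\sqrt n,\qquad Y=M_K-\eta.$$

By (17) and the choice of $M_K$,

$$\limsup\Pr\{X>Y\}\le\Psi(s-3\eta)+2\eta.$$

When $X\le Y$, Lemma 4.2 and (19) give $L_2\le C_Wn'-\eta\sqrt n/2$, outside an event of vanishing probability. Since $n'=O(n^{0.9})$ in probability, this margin is of larger order than $\sqrt{n'}$. An ordinary code of length $n'$ therefore delivers the second part with vanishing error. Let $\eta\to0$. □

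**Remark 4.1** If $v_V^->0$, then $\Psi$ is Lipschitz and the theorem holds for every $s$. Let $\Phi$ be the normal distribution function. If each channel has one positive dispersion, then

$$\Psi(s)=\sup_b\Big\{\Phi\Big(\frac{b}{\sqrt{v_W}}\Big)-\Phi\Big(\frac{b+s}{\sqrt{r_0v_V}}\Big)\Big\}.$$

If in addition $v_W/C_W=v_V/C_V$, then $\Psi(0)=0$. In that case one acknowledgement gives vanishing error at the rate $r_0$ itself.

Finally we specialize to the transmission of messages.

**Corollary 4.1** Let $\sigma_\pm=\sqrt{v_W^\pm}$, with $\sigma_->0$. The least average error probability of feedback codes of length $n$ for $W$ with $\exp(nC_W-s\sqrt n+o(\sqrt n))$ messages tends to

$$\psi(s)=\begin{cases}\dfrac{2\sigma_-}{\sigma_-+\sigma_+}\,\Phi(-s/\sigma_-),&s\ge0,\\[2ex]1-\dfrac{2\sigma_+}{\sigma_-+\sigma_+}\,\Phi(s/\sigma_+),&s\le0.\end{cases}$$

*Proof:* Let $V$ be the noiseless binary channel. Random relabelling of the messages shows that $\varepsilon(n,m)$ is the least average error for $2^m$ messages. Here $\Psi(s)=\inf_M\Pr\{M<-s\}$. This control problem goes back to McNamara (Ref. 27), and we verify its value.

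The function $\psi$ is twice continuously differentiable, convex for $s>0$ and concave for $s<0$. Hence $w(t,x)=\psi(x/\sqrt{1-t})$ satisfies

$$w_t+\tfrac12\sigma^2w_{xx}\ge0\qquad(\sigma_-\le\sigma\le\sigma_+),$$

with equality for $\sigma=\sigma_-$ on $x>0$ and for $\sigma=\sigma_+$ on $x\le0$.

By Itô's formula, $w(t,s+\int_0^t\sigma\,dB)$ is a bounded submartingale. Letting $t\to1$ gives $\Pr\{M\le-s\}\ge\psi(s)$ for every $s$. Since $\psi$ is continuous, $\Psi\ge\psi$.

The diffusion with the coefficient giving equality exists as a time change of Brownian motion. It makes the same process a martingale, and so gives $\Psi\le\psi$. Theorem 4.1 now applies. Other numbers of messages are handled by rounding up and down to powers of two. □

Achievability of $\psi$ with full feedback is due to Ref. 13. The additions here are the matching converse for every such channel and the sufficiency of acknowledgements.
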